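# Which designs determine the ability and difficulty distributions in the sparse Rasch model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency theorems for the maximum likelihood estimator in the sparse Rasch model need a diverging number of responses per individual and per item. We ask how far the design can be thinned if one wants only the distributions of ability and difficulty, up to a common shift. The parameters are drawn independently from two unknown densities on a fixed interval, with a fixed upper bound. For connected designs, we give a necessary and sufficient condition for the minimax Wasserstein risk to vanish. When the degrees are bounded, the condition is that the number of individuals and items with at least three responses diverges. The lower bound comes from an exact symmetry of the Rasch model. Every pair of distributions with compact, infinite supports belongs to an infinite-dimensional family that gives the same response law on all designs of maximum degree two. We describe this family completely. For the Erdős–Rényi design with $r$ individuals, a comparable number of items and sampling probability $p$, the risk vanishes if and only if $r^{1+\epsilon}p\to\infty$ for every $\epsilon>0$.

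## 1 Introduction

In an item response experiment, $r$ individuals attempt some of $t$ items, and each attempt is scored right or wrong. The model of Rasch (1960) gives individual $i$ an ability $\alpha_i$ and item $j$ a difficulty $\beta_j$, and sets
$$
\mathbb P(\text{the response of } i \text{ to } j \text{ is correct})=\mu(\alpha_i-\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x}. \tag{1}
$$

Haberman (1977) proved consistency of the maximum likelihood estimator (MLE) for complete data, and Chen et al. (2023) allowed missing responses. Peng et al. (2025) observe each response independently with probability $p\ge c_0\log r/r$. For bounded parameters and $r\asymp t$, they bound the entrywise error of the MLE by a multiple of $\{\log r/(rp)\}^{1/2}$. Their condition on $p$ has the order needed for a connected design. Yang and Ma (2024) estimate the item parameters from few responses per individual and many per item. Entrywise theory on general comparison graphs is developed by Han et al. (2026) and Yang and Ma (2026).

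A single parameter cannot be estimated consistently from boundedly many responses, but a population might be. The data analysis of Peng et al. (2025) reports a histogram of abilities and a histogram of difficulties. Their theorem makes these histograms consistent when $rp/\log r\to\infty$. We determine how far this consequence of their theorem extends to sparser designs.

One obstruction is classical. A test with a fixed number of items reveals only finitely many functionals of the ability distribution (de Leeuw and Verhelst, 1986; Follmann, 1988; Lindsay et al., 1991). The same holds for boundedly many responses to identical items (Tian et al., 2017). These arguments do not cover large connected designs with heterogeneous items, in which chains of responses supply infinitely many functionals. Le Corff et al. (2018) and Diel et al. (2020) study such designs for paired comparisons. They measure error through the law of the observations, which leaves the question of whether that law determines the latent distribution.

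We prove three results. First, we find a second obstruction. If no individual or item has more than two responses, the response law is unchanged by an infinite-dimensional family of deformations of the two distributions. We identify the family exactly when both supports are compact and infinite. Second, for connected designs and bounded densities on a fixed interval, we show that the two obstructions and their combinations are the only ones. This requires no condition on the degrees or on $r/t$. Third, for the same densities and $r\asymp t$, we show that the Erdős–Rényi sampling probability can be lowered to $r^{-1-o(1)}$ and no further.

Several tools are borrowed. Comparing hidden chains through their linear representations goes back to Blackwell and Koopmans (1957). Equations of Lyapunov type with a rank-one right side are central to the inverse spectral theory of Hankel operators (Megretskii et al., 1995), and they also underlie Cauchy biorthogonal polynomials (Bertola et al., 2010). Identification from three conditionally independent measurements is a standard principle (Hu and Schennach, 2008; Allman et al., 2009). Our graph index is a variant of vertex integrity (Barefoot et al., 1987), and the graph argument is related to the star–comb lemma (Diestel, 2017). To our knowledge, the symmetry in Theorem 1 and the classification in Theorem 2 are new.

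Section 2 states the results, Section 3 gives a numerical example, and Section 4 discusses what remains open. All proofs are in Section 5.

*Notations.* $W_1$ is the Wasserstein distance of order one. Hilbert spaces are real, $\mathbf 1$ is the constant function one, and $(u\otimes v)w=u\langle v,w\rangle$. A set of vectors is *total* if its span is dense. The spectral measure of a bounded self-adjoint operator $A$ at a unit vector $u$ is the distribution $\lambda$ with $\int f\,d\lambda=\langle u,f(A)u\rangle$ for all continuous $f$.

## 2 Main results

A *design* is a finite simple bipartite graph $\Gamma$ whose nodes are individuals and items. Each edge carries one response. Abilities are drawn from $F$ and difficulties from $G$, all independently. Given the parameters, the responses are independent and follow (1). We observe the design and the responses, and wish to estimate $\nu=(F,G)$.

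A common shift of $F$ and $G$ does not affect the responses. We therefore use the pseudometric
$$
W(\nu,\nu')=\min_{x\in\mathbb R}\{W_1(F*\delta_x,F')+W_1(G*\delta_x,G')\}.
$$
Fix $\kappa>0$ and $b>1/\kappa$. Let $\mathcal D$ be the set of pairs of distributions on $[0,\kappa]$ with densities at most $b$. The minimax risk of a design is
$$
R(\Gamma)=\inf_{\hat\nu}\sup_{\nu\in\mathcal D}\mathbb E_\nu W(\hat\nu,\nu).
$$
It cannot increase when nodes or edges are added.

### 2.1 Designs with two responses per individual and per item

Let $F$ and $G$ have compact, infinite supports. Let $X$ be multiplication by $e^\alpha$ on $L^2(F)$, and let $Y$ be multiplication by $e^\beta$ on $L^2(G)$. Let $H:L^2(G)\to L^2(F)$ be the integral operator whose kernel is the square root of the Fisher information of one response:
$$
H(\alpha,\beta)=\sqrt{\mu'(\alpha-\beta)}=\frac{e^{(\alpha+\beta)/2}}{e^\alpha+e^\beta}.
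$$
By Lemma 1 below, $H=\sum_{k\ge1}\sigma_k\,u_k\otimes v_k$, where $\sigma_1>\sigma_2>\cdots>0$ and $(u_k)$, $(v_k)$ are orthonormal bases.

Call a sequence $c=(c_k)$ *admissible* if $0<\inf_k c_k\le\sup_k c_k<\infty$. For such a sequence, define
$$
X_c=X^{1/2}\Big(\sum_k c_k\,u_k\otimes u_k\Big)X^{1/2},\qquad
Y_c=Y^{1/2}\Big(\sum_k c_k\,v_k\otimes v_k\Big)Y^{1/2}. \tag{2}
$$
Let $F_c$ and $G_c$ be the spectral measures of $\log X_c$ and $\log Y_c$ at $\mathbf 1$, and put $\nu_c=(F_c,G_c)$.

**Theorem 1 (The identified set).** *Let $F$ and $G$ have compact, infinite supports. For a pair $\nu'$ of compactly supported distributions, the following are equivalent.*

*(a) $\nu'$ and $\nu$ give the same response law on every path.*

*(b) They give the same response law on every design of maximum degree at most two.*

*(c) $\nu'=\nu_c$ for an admissible $c$.*

*Moreover, $W(\nu_c,\nu_{c'})=0$ if and only if $c'$ is a multiple of $c$. For $c=(1+s,1,1,\ldots)$, the variances of $F_c$ and $G_c$ both tend to infinity as $s\to\infty$.*

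**Remark 1.** Constant sequences give the familiar shift, which Peng et al. (2025) remove by one linear constraint. A cycle through all individuals and items is connected, yet it leaves infinitely many further parameters undetermined. Even exact knowledge of its response law gives no upper bound on the spread of the abilities.

**Remark 2.** If $F=G$, then $H$ is positive semidefinite, because $1/(x+y)=\int_0^\infty e^{-sx}e^{-sy}\,ds$. Hence $u_k=v_k$ and $F_c=G_c$. The same failure of identification therefore occurs for the strength distribution in a Bradley–Terry model observed along a chain.

### 2.2 A necessary and sufficient condition for consistency

Call $\Gamma$ *$L$-simple* if its nodes can be partitioned into three possibly empty sets $V_0,V_1,V_2$ such that:

- $V_0$ has at most $L$ nodes;
- every component of the subgraph induced by $V_1$ has at most $L$ nodes;
- every node of $V_2$ has degree at most two in $\Gamma$, and at most $L$ edges join $V_2$ to $V_0\cup V_1$.

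Let $L(\Gamma)$ be the smallest such $L\ge0$. A test with $t$ items is $t$-simple: put the items in $V_0$ and the individuals in $V_1$. A cycle is $0$-simple.

**Theorem 2 (Lower bound and its sharpness).**

*(a) For every $L$ there is $\epsilon_L>0$, depending only on $L,\kappa,b$, such that $R(\Gamma)\ge\epsilon_L$ for every $L$-simple design. This remains true if $\mathcal D$ is restricted to infinitely differentiable densities.*

*(b) If the designs $\Gamma_n$ are connected and $L(\Gamma_n)\to\infty$, then $R(\Gamma_n)\to0$.*

*Consequently, for connected designs, $R(\Gamma_n)\to0$ if and only if $L(\Gamma_n)\to\infty$.*

Call a node of degree at least three a *fork*.

**Corollary 1 (Bounded degrees).** *For connected designs with uniformly bounded degrees, $R(\Gamma_n)\to0$ if and only if the number of forks tends to infinity.*

**Remark 3.** Three responses per individual and per item thus suffice on every growing connected design, and two never do. The forks may form a vanishing fraction of the nodes. The total number of responses does not decide the matter. A path with one extra leaf at every node permits consistent estimation from $r+t-1$ responses, whereas a cycle on the same nodes has $r+t$ responses and does not.

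**Remark 4.** The lower bound also applies to fixed parameters, as in Peng et al. (2025). The pair of empirical distributions of the parameters has expected $W$-distance at most $\kappa(r^{-1/2}+t^{-1/2})/2$ from $\nu$. On an $L$-simple design, every estimator of these two histograms therefore has worst-case risk at least $\epsilon_L-\kappa(r^{-1/2}+t^{-1/2})/2$ over parameters in $[0,\kappa]^{r+t}$.

**Remark 5.** Part (b) needs some restriction on the distributions, such as the density bound. If $G=\delta_0$ and the degrees are at most $\Delta$, the response law depends on $F$ only through $\int\mu(\alpha)^j\,dF$ for $j\le\Delta$.

### 2.3 The Erdős–Rényi design

**Corollary 2 (Smallest sampling probability).** *Let $r\asymp t$, and let $\Gamma$ contain each individual–item pair independently with probability $p=p_r$, independently of the parameters. As $r\to\infty$, $R(\Gamma)\to0$ in probability if and only if*
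$$
r^{1+\epsilon}p\to\infty\quad\text{for every }\epsilon>0. \tag{3}
$$

For example, $p=1/(r\log r)$ is enough, although most individuals then answer no item.

## 3 A numerical example

Two-point distributions show the phenomenon of Theorem 1 in a form that can be checked by hand. Let $F=G=(1-w)\delta_0+w\delta_x$ with $x>0$. The kernel $2\mu(\alpha-\beta)-1=\tanh\{(\alpha-\beta)/2\}$ is antisymmetric. In the orthonormal basis formed by $\mathbf 1$ and the standardised parameter, the operator with kernel $\mu(\alpha-\beta)$ has matrix
$$
\frac12\begin{pmatrix}1&-\lambda\\ \lambda&0\end{pmatrix},\qquad \lambda=\sqrt{w(1-w)}\,\tanh(x/2).
$$
By (4) below, the response law on paths and cycles depends only on $\lambda$. Both populations in the table have $\lambda=1/4$. The last three columns give the probability that an individual answers one, two or three given items all correctly.

| $F=G$ | One item | Two items | Three items |
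|---|---|---|---|
| $\frac12\delta_0+\frac12\delta_{\log3}$ | $1/2$ | $17/64$ | $57/384$ |
| $\frac9{10}\delta_0+\frac1{10}\delta_{\log11}$ | $1/2$ | $17/64$ | $59/384$ |

The first population splits evenly. The second has a small top group and a gap more than twice as wide. No design of maximum degree two separates them, however large it is.

## 4 Discussion

For connected designs and the class $\mathcal D$, Theorem 2 settles when both populations can be recovered. The results concern distributions, and leave the entrywise bounds of Peng et al. (2025) unchanged.

Three questions remain. First, the proof of Theorem 2(b) uses compactness, so it gives neither a rate nor an efficient algorithm. Second, we do not classify all disconnected designs. An undecided case consists of many disjoint long paths, each with one fork next to an end. Third, the symmetry uses an identity specific to the logistic function, and we do not know the identified set for other response functions.

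## 5 Appendix

### 5.1 Preliminaries

The substitution $(\alpha,\beta)\mapsto(-\beta,-\alpha)$ exchanges individuals and items and preserves (1). We refer to this as *exchanging the sides*. Primed objects belong to a second pair $\nu'$.

For a finite edge set $E$, let
$$
m_E(\nu)=\mathbb E_\nu\prod_{(i,j)\in E}\mu(\alpha_i-\beta_j)
$$
be the probability that all responses on $E$ are correct. By inclusion–exclusion, the response law on $\Gamma$ and the numbers $m_E(\nu)$, $E\subseteq\Gamma$, determine each other. Also, $m_E$ factorises over the components of $E$.

Let $K:L^2(G)\to L^2(F)$ have kernel $\mu(\alpha-\beta)$. Put
$$
J=\mathbf 1\otimes\mathbf 1,\qquad M=KK^*,\qquad N=K^*K,\qquad g=K\mathbf 1.
$$
The function $g(\alpha)=\int\mu(\alpha-\beta)\,dG(\beta)$ is continuous and strictly increasing. Integrating one node at a time shows that the values of $m_E$ on paths and cycles are
$$
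\langle\mathbf 1,M^j\mathbf 1\rangle,\quad \langle\mathbf 1,N^j\mathbf 1\rangle,\quad \langle\mathbf 1,M^jg\rangle\quad\text{(paths)},\qquad \operatorname{tr}M^j\quad\text{(cycles)}. \tag{4}
$$

Comparing kernels gives
$$
K=X^{1/2}HY^{-1/2},\qquad J-K=X^{-1/2}HY^{1/2}, \tag{5}
$$
$$
XK+KY=XJ,\qquad XH+HY=X^{1/2}JY^{1/2}. \tag{6}
$$
If $\tilde X=X^{1/2}C_1X^{1/2}$ and $\tilde Y=Y^{1/2}C_2Y^{1/2}$ for bounded operators $C_1,C_2$, then (5) yields
$$
\tilde XJ-\tilde XK-K\tilde Y=X^{1/2}(C_1H-HC_2)Y^{1/2}. \tag{7}
$$

**Lemma 1.** *Let $F$ and $G$ have compact, infinite supports.*

*(a) If a compactly supported finite signed measure $\lambda$ satisfies $\int\mu(\alpha-\beta)\,d\lambda(\beta)=0$ for $F$-almost every $\alpha$, then $\lambda=0$.*

*(b) The operators $K,K^*,H,H^*$ are injective. The set $\{N^j\mathbf 1:j\ge0\}$ is total in $L^2(G)$, and $\{M^jg:j\ge0\}$ is total in $L^2(F)$.*

*(c) The singular values of $H$ are simple, and $u_1,v_1$ can be taken strictly positive.*

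*Proof.* (a) The function $z\mapsto\int(z+e^\beta)^{-1}d\lambda(\beta)$ is analytic off a compact subset of the negative axis. By continuity, it vanishes at $e^\alpha$ for every $\alpha\in\operatorname{supp}F$. These points accumulate in $(0,\infty)$, so it vanishes identically. Its expansion at infinity gives $\int e^{j\beta}d\lambda=0$ for all $j\ge0$. The Weierstrass theorem gives $\lambda=0$.

(b) Part (a) shows that $K$ is injective. Exchanging the sides gives the same for $K^*$, and (5) gives it for $H$ and $H^*$.

The orthogonal complement of $\{N^j\mathbf 1\}$ is invariant under the compact, positive, injective operator $N$. If this complement is nonzero, it contains an eigenvector $v$ with eigenvalue $\tau>0$. Since $Jv=0$, (6) gives
$$
0=\langle Kv,(XK+KY)v\rangle=\langle Kv,XKv\rangle+\tau\langle v,Yv\rangle>0,
$$
a contradiction. Finally, $M^jg=KN^j\mathbf 1$, and $K$ has dense range.

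(c) Let $v$ be a unit eigenvector of $H^*H$ with eigenvalue $\sigma^2>0$, and put $u=Hv/\sigma$. By (6),
$$
\sigma\{\langle u,Xu\rangle+\langle v,Yv\rangle\}=\langle u,X^{1/2}\mathbf 1\rangle\langle Y^{1/2}\mathbf 1,v\rangle.
$$
The left side is positive. Thus no eigenvector is orthogonal to $Y^{1/2}\mathbf 1$, and every eigenspace has dimension one. The kernel of $H$ is positive, so $\|H|v_1|\|\ge\|Hv_1\|$. By simplicity we may take $v_1\ge0$. Then $u_1=Hv_1/\sigma_1>0$ and $v_1=H^*u_1/\sigma_1>0$. ∎

**Lemma 2.** *Let $\tilde X$ on $L^2(F)$ and $\tilde Y$ on $L^2(G)$ be bounded self-adjoint operators with spectra in $(0,\infty)$, and suppose that $\tilde XK+K\tilde Y=\tilde XJ$. Let $F'$ and $G'$ be the spectral measures of their logarithms at $\mathbf 1$. Then there are isometries $U_1:L^2(F')\to L^2(F)$ and $U_2:L^2(G')\to L^2(G)$ with*
$$
U_1\mathbf 1=\mathbf 1,\qquad U_2\mathbf 1=\mathbf 1,\qquad K=U_1K'U_2^*, \tag{8}
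$$
*and $\tilde XU_1=U_1X'$.*

*Proof.* Define $U_1f=f(\log\tilde X)\mathbf 1$ and $U_2f=f(\log\tilde Y)\mathbf 1$. By the spectral theorem, these are isometries that fix $\mathbf 1$, and $\tilde XU_1=U_1X'$. The derivative of $e^{-s\tilde X}Ke^{-s\tilde Y}$ in $s$ is $-e^{-s\tilde X}\tilde XJe^{-s\tilde Y}$. Integrating gives
$$
K=\int_0^\infty(\tilde Xe^{-s\tilde X}\mathbf 1)\otimes(e^{-s\tilde Y}\mathbf 1)\,ds.
$$
By (6), the same formula expresses $K'$ in terms of $X'$ and $Y'$. Multiplying that formula by $U_1$ on the left and $U_2^*$ on the right gives (8). ∎

**Lemma 3.** *Let $F$ and $G$ have compact, infinite supports. Let a compactly supported pair $\nu'$ give the same response law as $\nu$ on every path. Then there are unitary operators $U_1,U_2$ satisfying (8), and an admissible $c$, such that*
$$
U_1X'U_1^*=X_c,\qquad U_2Y'U_2^*=Y_c.
$$
*In particular, $\nu'=\nu_c$.*

*Proof.* Consider the families $\{M^j\mathbf 1,M^jg:j\ge0\}$ in $L^2(F)$ and $\{N^j\mathbf 1,N^jK^*\mathbf 1:j\ge0\}$ in $L^2(G)$. All inner products within either family are path values in (4). Sending each primed vector to its unprimed counterpart therefore defines isometries $U_1,U_2$ between the closed spans.

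By Lemma 1(b), their ranges are $L^2(F)$ and $L^2(G)$. Hence $L^2(F')$ and $L^2(G')$ are infinite-dimensional, so $F'$ and $G'$ have infinite supports. Lemma 1(b), applied to $\nu'$, now shows that $U_1,U_2$ are defined on the whole spaces. Since $KN^j\mathbf 1=M^jg$ and $KN^jK^*\mathbf 1=M^{j+1}\mathbf 1$, we have $KU_2=U_1K'$. This proves (8).

Put $\tilde X=U_1X'U_1^*$ and $\tilde Y=U_2Y'U_2^*$. By (6) for $\nu'$, they satisfy $\tilde XK+K\tilde Y=\tilde XJ$. The operators
$$
C_1=X^{-1/2}\tilde XX^{-1/2},\qquad C_2=Y^{-1/2}\tilde YY^{-1/2}
$$
are self-adjoint and positive, with bounded inverses. By (7), $C_1H=HC_2$, and taking adjoints gives $H^*C_1=C_2H^*$. So $C_1$ commutes with $HH^*$. Lemma 1(c) gives $C_1u_k=c_ku_k$ for an admissible $c$. Finally, $C_2v_k=\sigma_k^{-1}H^*C_1u_k=c_kv_k$. ∎

### 5.2 Proof of Theorem 1

Clearly (b) implies (a), and Lemma 3 shows that (a) implies (c).

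For an admissible $c$, the two sums in (2) satisfy $C_1H=HC_2$. By (7), Lemma 2 applies to $X_c$ and $Y_c$. The relations (8) preserve every quantity in (4). Every connected subgraph of a design of maximum degree at most two is a path or a cycle. Hence (c) implies (b).

Next suppose that $\nu_c=\nu_{c'}$, and call this pair $\nu'$. Lemma 2 gives one isometry $U_1$ for $c$ and another for $c'$. Both map $(M')^jg'$ to $M^jg$ for every $j$. Since $\{M^jg\}$ is total, both are onto and their inverses coincide. Thus $X_c=U_1X'U_1^*=X_{c'}$, and $c=c'$. For $\lambda>0$, the pair $\nu_{\lambda c}$ is the shift of $\nu_c$ by $\log\lambda$. The assertion about $W$ follows.

Finally, let $c=(1+s,1,1,\ldots)$, $\phi=X^{1/2}u_1$ and $\psi=Y^{1/2}v_1$. By (5),
$$
\sigma_1\phi=K\psi,\qquad \sigma_1\psi=(J-K)^*\phi.
$$
Both functions are therefore positive and strictly increasing. In particular, $\omega=\langle\mathbf 1,\phi\rangle^2/\|\phi\|^2$ lies in $(0,1)$.

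As $s\to\infty$, $X_c/s=X/s+\phi\otimes\phi$ converges in norm to $\phi\otimes\phi$. So the law of $e^\alpha/s$ under $F_c$ converges to $(1-\omega)\delta_0+\omega\delta_{\|\phi\|^2}$. The variable $\alpha-\log s$ thus keeps mass $\omega$ near a fixed point, while mass $1-\omega$ escapes to $-\infty$. Its variance diverges. The same argument with $\psi$ applies to $G_c$. ∎

### 5.3 Proof of Theorem 2(a)

We first check that small deformations preserve smoothness. The argument uses the standard resolvent formula for finite-rank perturbations; see Simon (2005) for the rank-one case.

**Lemma 4.** *Let $F$ and $G$ have densities in $C_c^\infty(\mathbb R)$, and fix $m\ge1$. For $s\in\mathbb R^m$, write $\nu(s)=\nu_c$ with $c=(1+s_1,\ldots,1+s_m,1,1,\ldots)$. For $s$ near zero, the two distributions in $\nu(s)$ have densities that are jointly smooth in $s$ and their argument. These densities vanish outside the supports of $F$ and $G$, respectively.*

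*Proof.* Use the variable $x=e^\alpha$, and let $w(x)$ be its density under $F$. We have $X_c=X+\sum_{k\le m}s_k\,\phi_k\otimes\phi_k$, where $\phi_k=X^{1/2}u_k=\sigma_k^{-1}KY^{1/2}v_k$ is smooth. Put $\phi_0=1$ and
$$
q_{jk}(z)=\int\frac{\phi_j(x)\phi_k(x)w(x)}{x-z}\,dx,\qquad \operatorname{Im}z>0.
$$
Each $q_{jk}$ is the Cauchy transform of a real $C_c^\infty$ function. It is therefore bounded and extends continuously to the real axis. Its boundary values are smooth, and are real outside $\operatorname{supp}w$.

Let $q=(q_{0k})_{k=1}^m$, $Q=(q_{jk})_{j,k=1}^m$ and $S=\operatorname{diag}(s)$. For small $s$, the matrix $I+SQ$ has a uniformly bounded inverse on the closed upper half-plane. The Woodbury formula gives
$$
\int\frac{dF_c(\alpha)}{e^\alpha-z}=q_{00}-q^\top(I+SQ)^{-1}Sq.
$$
The right side extends continuously to the real axis. By Stieltjes inversion, the law of $e^\alpha$ under $F_c$ has a density, equal to $\pi^{-1}$ times the imaginary part of this extension. That density is jointly smooth and vanishes outside $\operatorname{supp}w$. The proof for $G_c$ is the same. ∎

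Now let $\Gamma$ be $L$-simple, with partition $V_0,V_1,V_2$.

*Step 1: detaching $V_2$.* Delete the at most $L$ edges that leave $V_2$, and call the result $\Gamma_0$. Given an estimator $\hat\nu$ on $\Gamma$, define $\tilde\nu$ on $\Gamma_0$ by scoring every deleted response as correct. Given the parameters and the other responses, the deleted responses are all correct with probability at least $\mu(-\kappa)^L$. Hence
$$
\mathbb E_\nu W(\hat\nu,\nu)\ge\mu(-\kappa)^L\,\mathbb E_\nu W(\tilde\nu,\nu),\qquad \nu\in\mathcal D. \tag{9}
$$

*Step 2: a finite-dimensional summary.* Add isolated nodes so that $V_0$ has exactly $L$ individuals and $L$ items. Let $h\in\mathbb R^{2L}$ be their parameters. List all response patterns on all designs formed from these $2L$ nodes and at most $L$ others. The length $m_0$ of the list depends only on $L$. Put $m=m_0+1$.

Choose a density $f\in C_c^\infty(\mathbb R)$ supported in $[0,\kappa]$ with $\max f<b$. Apply Lemma 4 with both densities equal to $f$. There are an open cube $O_0\subset\mathbb R^m$ around zero and an open interval $I_0$ with the following properties. For $s\in O_0$, the pair $\nu(s)$ belongs to $\mathcal D$, and both of its densities are bounded below on $I_0$ by a positive constant independent of $s$.

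Let $\Phi(s,h)\in\mathbb R^{m_0}$ collect the conditional probabilities of the listed patterns under $\nu(s)$, given $h$. By Lemma 4, $\Phi$ is smooth.

Given $(s,h)$, the responses on $\Gamma_0$ form independent blocks. One block lies within $V_2$, and its law does not depend on $(s,h)$, by Theorem 1. One block lies within $V_0$. Each remaining block consists of the edges that meet one component of $V_1$. Thus the conditional law of all the data depends on $(s,h)$ only through $\Phi(s,h)$.

*Step 3: a direction that the data cannot detect.* The $m_0\times m$ matrix $\partial_s\Phi$ has a nonzero kernel everywhere. Choose $(s_0,h_0)\in O_0\times I_0^{2L}$ at which its rank is maximal. The rank is constant nearby, so locally the kernel contains a smooth, nowhere zero vector field $\xi(s,h)$.

The flow of $(\xi,0)$ preserves $\Phi$. Running it for a short time gives a local diffeomorphism $\Psi(s,h)=(s',h)$ with $\Phi\circ\Psi=\Phi$ and $s_0'\ne s_0$. The sequences $c$ for $s_0$ and $s_0'$ are distinct and both end in ones, so they are not proportional. Theorem 1 gives $W(\nu(s_0),\nu(s_0'))>0$.

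By continuity, there are $\delta>0$ and a ball $O$ around $(s_0,h_0)$ such that:

- $O$ and $\Psi(O)$ are disjoint subsets of $O_0\times I_0^{2L}$;
- the Jacobian determinant of $\Psi$ is at least $1/2$ on $O$;
- $W(\nu(s),\nu(s'))\ge\delta$ for all $(s,h)\in O$.

*Step 4: the Bayes risk.* Give $s$ the uniform prior on $O_0$. The joint density of $(s,h)$ is at least some $a>0$ on $O_0\times I_0^{2L}$. Restrict the Bayes risk to $O\cup\Psi(O)$, and change variables in the second set. The data have the same conditional law at $(s,h)$ and at $\Psi(s,h)$. The Bayes risk of $\tilde\nu$ is therefore at least
$$
\frac a2\int_O\mathbb E\big[W(\tilde\nu,\nu(s))+W(\tilde\nu,\nu(s'))\,\big|\,s,h\big]\,ds\,dh\ \ge\ \frac{a\delta|O|}{2}.
$$
None of $a,\delta,O$ depends on $\Gamma$ except through $L$. Together with (9), this proves part (a). ∎

### 5.4 Proof of Theorem 2(b)

We use three infinite trees and a sequence of finite designs built from each. Every tree has two versions, according to which side consists of individuals.

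- The *forked line* is a two-way infinite path with one extra edge at a node called the centre. The design $\mathsf F_k$ consists of $k$ disjoint copies of the same version, each cut $k$ edges from the centre in both directions.
- The *ray* is a one-way infinite path, whose first node is called the hub. The design $\mathsf S_k$ consists of $k$ paths of length $k$ that share only the hub.
- The *broom of length $\ell\ge1$* is a path of length $\ell$ from a hub to a centre, with infinitely many further leaves at the centre. The design $\mathsf B_{k,\ell}$ consists of $k$ copies, each cut to $k$ further leaves, that share only the hub.

For a finite edge set $E$ in one of these trees, let $m_E(\nu,h)$ be the probability that all its responses are correct, given that the hub has parameter $h$. For the forked line, let $h$ be an independent dummy variable with law $G$. The space $\mathcal D\times[0,\kappa]$ is compact under weak convergence, and each $m_E$ is continuous on it.

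#### 5.4.1 Identification and estimation on the three trees

**Lemma 5.** *Fix one of the trees and $\nu\in\mathcal D$. For all but countably many $h\in[0,\kappa]$, the following holds. If $(\nu',h')\in\mathcal D\times[0,\kappa]$ satisfies $m_E(\nu',h')=m_E(\nu,h)$ for every $E$, then $W(\nu,\nu')=0$.*

*Proof.* By exchanging the sides, it suffices to treat one version of each tree.

*Forked line, with an individual at the centre.* The tree contains every finite path, so Lemma 3 supplies $U_1$ and $c$. Let $\Lambda$ be multiplication by $g$. If $E$ consists of the extra edge and two arms of lengths $2i+1$ and $2j+1$, then
$$
m_E=\langle M^ig,\Lambda M^jg\rangle.
$$
The vectors $M^jg$ are total, so $U_1\Lambda'U_1^*=\Lambda$.

Since $g'$ is continuous and strictly increasing, $X'=\eta(\Lambda')$ for a continuous function $\eta$. Hence $X_c=\eta(\Lambda)$ is a multiplication operator, and so is $C_1=X^{-1/2}X_cX^{-1/2}$. But $C_1u_1=c_1u_1$ with $u_1>0$. Thus $C_1=c_1I$, the sequence $c$ is constant, and $W(\nu,\nu')=0$.

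*Ray, with an item at the hub.* The paths that avoid the hub again allow us to apply Lemma 3. Put $\zeta(\alpha)=\mu(\alpha-h)$ and $\zeta'(\alpha)=\mu(\alpha-h')$. The first $2j+2$ edges of the ray give $m_E=\langle\zeta,M^jg\rangle$. Hence $U_1\zeta'=\zeta$. The identity $X(\mathbf 1-\zeta)=e^h\zeta$ and its primed version give
$$
X_c(\mathbf 1-\zeta)=e^{h'}\zeta=e^{h'-h}X(\mathbf 1-\zeta).
$$
So $X^{1/2}(\mathbf 1-\zeta)=e^{h/2}H(\cdot,h)$ is an eigenvector of $C_1$, with eigenvalue $e^{h'-h}$. It follows that $c_k=e^{h'-h}$ whenever
$$
\int H(\alpha,h)u_k(\alpha)\,dF(\alpha)\ne0.
$$
This integral is real analytic in $h$ and equals $\sigma_kv_k(h)$ for $G$-almost every $h$. It therefore has finitely many zeros in $[0,\kappa]$. Outside the union of these zero sets over $k$, which is countable and depends only on $\nu$, the sequence $c$ is constant.

*Broom, with an individual at the centre.* Say that the individual wins an edge if the response is correct, and that the item wins otherwise. Let $A_+$ be the event that every edge between the hub and the centre is won by its endpoint nearer the centre. Let $A_-$ be the event that every such edge is won by the other endpoint.

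Since $\mu(x)/\mu(-x)=e^x$, the ratio of the probabilities of these events, given all parameters, telescopes to $e^{\alpha-h}$. Here $\alpha$ is the ability at the centre. Integrating out the intermediate nodes gives
$$
\mathbb P(A_+\mid\alpha,h)=e^{\alpha-h}\,\mathbb P(A_-\mid\alpha,h)>0.
$$
The proportion of correct responses to the leaves converges to $g(\alpha)$. The response law therefore determines the joint law of $g(\alpha)$ and the indicators of $A_\pm$. As $g$ is injective, the last display shows that it determines the joint law of $(\alpha-h,g(\alpha))$.

After shifting $\nu'$ by $h-h'$, we thus have $F'=F$, and $g'=g$ almost everywhere under $F$. Lemma 1(a), with $\lambda=G-G'$, gives $G'=G$. ∎

**Lemma 6.** *As $k\to\infty$, $R(\mathsf F_k)\to0$, $R(\mathsf S_k)\to0$, and $R(\mathsf B_{k,\ell})\to0$ for each fixed $\ell$.*

*Proof.* Enumerate the finite edge sets of the tree as $E_1,E_2,\ldots$. If $E_j$ lies in the truncated tree, let $\hat m_j$ be the proportion of the $k$ copies in which all responses on $E_j$ are correct. Otherwise put $\hat m_j=0$. Let $(\hat\nu,\hat h)$ minimise
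$$
\sum_j2^{-j}\,|\hat m_j-m_{E_j}(\nu',h')|
$$
over $\mathcal D\times[0,\kappa]$.

Given $h$, the copies are independent and identically distributed. So $\mathbb E_\nu|\hat m_j-m_{E_j}(\nu,h)|\le k^{-1/2}$ once $E_j$ lies in the truncated tree. The triangle inequality and the minimising property give
$$
\sup_{\nu\in\mathcal D}\mathbb E_\nu\sum_j2^{-j}\,|m_{E_j}(\hat\nu,\hat h)-m_{E_j}(\nu,h)|\longrightarrow0. \tag{10}
$$

Suppose that $\mathbb E_{\nu_k}W(\hat\nu,\nu_k)\ge\epsilon>0$ along a subsequence, with $\nu_k\in\mathcal D$. By compactness, along a further subsequence $(\nu_k,h,\hat\nu,\hat h)$ converges in law to some $(\nu,h_\infty,\nu',h')$. Here $\nu\in\mathcal D$ is nonrandom. The variable $h_\infty$ has law $F$ or $G$, so it almost surely avoids the countable set in Lemma 5.

By (10) and continuity, $m_E(\nu',h')=m_E(\nu,h_\infty)$ for every $E$, almost surely. Lemma 5 gives $W(\nu,\nu')=0$ almost surely. Since $W$ is bounded and continuous on $\mathcal D\times\mathcal D$, this is a contradiction. ∎

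#### 5.4.2 The three trees are unavoidable

**Lemma 7.** *For every $k\ge2$ there is $L$ with the following property. A connected design that contains no version of $\mathsf F_k$, $\mathsf S_k$ or $\mathsf B_{k,\ell}$, $1\le\ell<k$, as a subgraph is $L$-simple.*

*Proof.* Below, "bounded" means bounded in terms of $k$ alone.

We use the following count twice. Suppose that every node of a rooted tree has at most $m\ge1$ children, and that every non-root node with two or more children is marked. Suppose also that every path from the root contains at most $k_1$ marked nodes. At most $m^j$ marked nodes are the $j$th marked node on their path from the root. Hence at most $(m+1)^{k_1}$ nodes are marked.

*Step 1: a shortest path in any subgraph contains at most $k_1=4k(k+1)$ forks of that subgraph.* Otherwise we can choose $2k$ forks on the path, at distance at least $k$ from its ends and at least $2k+1$ from one another. A shortest path has no chords, so each chosen fork has a neighbour off the path. These neighbours are distinct, because the chosen forks are more than two apart. This gives $2k$ disjoint truncated forked lines. At least $k$ have their centres on the same side, and these form $\mathsf F_k$.

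*Step 2: the set $S$ of nodes of degree greater than $\Delta=2k^2$ is bounded.* Take a breadth-first spanning tree, and keep only the paths from its root to $S$.

Suppose that a node $z$ has at least $k^2$ children in the resulting tree. Then $k^2$ paths lead from $z$ to nodes of $S$ and share only $z$. Fewer than $k$ of them have length at least $k$, since $\mathsf S_k$ is absent. So $k$ of them have a common length $\ell<k$. These $k$ paths use at most $k^2$ nodes, and their endpoints have degree greater than $2k^2$. We can greedily attach $k$ new leaves to each endpoint. This produces $\mathsf B_{k,\ell}$, a contradiction.

Every node therefore has fewer than $k^2$ children. Mark the forks of $\Gamma$. Step 1 and the count give $|S|\le k^{2k_1}$.

*Step 3: boundedly many edges join $S$ to large components.* The degrees in $\Gamma-S$ are at most $\Delta$, so its balls of radius $j$ have at most $(\Delta+1)^j$ nodes. Call a component of $\Gamma-S$ *large* if it has more than $(\Delta+1)^k$ nodes. Every node of a large component starts a path of length $k$ within that component.

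Suppose that some $z\in S$ has more than $k(\Delta+1)^{2k}$ neighbours in large components. We can then choose $k$ of them at mutual distance greater than $2k$ in $\Gamma-S$. Paths of length $k$ from these neighbours are disjoint, and together with $z$ they contain $\mathsf S_k$. This contradiction proves the claim. Since $\Gamma$ is connected, the number of large components is also bounded.

*Step 4: the partition.* Apply Step 1 and the count to a breadth-first tree of a large component. The component has at most $(\Delta+1)^{k_1}$ nodes of degree at least three within it. Let $Z$ consist of these nodes, over all large components, together with the nodes of large components that are adjacent to $S$. By Step 3, $Z$ is bounded.

Put $V_0=S\cup Z$. Let $V_1$ be the union of the components of $\Gamma-S$ that are not large, and let $V_2$ contain all remaining nodes. Every node of $V_2$ has degree at most two in $\Gamma$. Every edge leaving $V_2$ ends in $Z$, so there are at most $\Delta|Z|$ such edges. This is the required partition. ∎

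We can now prove part (b). Suppose that the $\Gamma_n$ are connected and $L(\Gamma_n)\to\infty$, but that $R(\Gamma_n)\ge\epsilon>0$ along a subsequence. By Lemma 7, there are $k_n\to\infty$ such that, for large $n$, $\Gamma_n$ contains $\mathsf F_{k_n}$, $\mathsf S_{k_n}$ or $\mathsf B_{k_n,\ell_n}$ with $\ell_n<k_n$.

Pass to a further subsequence on which the kind and version are fixed. In the third case, arrange also that $\ell_n$ is constant or tends to infinity. If $\ell_n\to\infty$, use the inclusion $\mathsf S_{\ell_n}\subseteq\mathsf B_{k_n,\ell_n}$. In every case, Lemma 6 and the monotonicity of $R$ give $R(\Gamma_n)\to0$ along this subsequence, a contradiction. ∎

### 5.5 Proofs of the corollaries

*Proof of Corollary 1.* Let $\Gamma$ be connected, with degrees at most $\Delta$ and with $n_3$ forks. Putting the forks in $V_0$ and all other nodes in $V_2$ gives $L(\Gamma)\le\Delta n_3$.

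Conversely, let $\Gamma$ be $L$-simple. Every component of $V_1$ is either the whole graph or joined by an edge to $V_0\cup V_2$. There are thus at most $\Delta L+L+1$ such components, and
$$
n_3\le|V_0|+|V_1|\le L+L(\Delta L+L+1).
$$
Hence $L(\Gamma_n)\to\infty$ if and only if $n_3\to\infty$. Theorem 2 completes the proof. ∎

*Proof of Corollary 2.* Assume (3), and fix $k$. Let $Z$ count the embeddings in $\Gamma$ of one version of the forest $\mathsf F_k$. The indicators of two embeddings are independent unless the embeddings share an edge. Their shared edges form a forest with $e\ge1$ edges and $v\ge e+1$ nodes. Summing over the finitely many possible overlaps gives
$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}\le C\max_{1\le e\le k(2k+1)}\frac1{r(rp)^e}\longrightarrow0,
$$
where $C$ depends only on $k$ and the bounds on $r/t$. So $\Gamma$ contains $\mathsf F_k$ with probability tending to one. Lemma 6 and monotonicity give $R(\Gamma)\to0$ in probability.

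If (3) fails, then $rp=O(r^{-\epsilon})$ along a subsequence, for some $\epsilon>0$. Fix an integer $L>1/\epsilon$. The expected number of trees with $L$ edges in $\Gamma$ is $O\{r(rp)^L\}=o(1)$. With probability tending to one, all components therefore have at most $L$ nodes, and $\Gamma$ is $L$-simple. On this event, Theorem 2(a) gives $R(\Gamma)\ge\epsilon_L$. ∎
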